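# A Short Proof of the Generalized Dror and Trudeau Property for Vehicle Routing with Disruption

Claude

*Autonomous unpublished manuscript*

**Abstract:** In the multi-period vehicle routing problem with disruption (VRPMD), a vehicle may lose its cargo on any arc, and deliveries are measured in expectation. Huang and Xu showed that each of their two models, when feasible, has an optimal solution in which no two routes deliver to the same two nodes. We give a one-paragraph proof that covers both models, has no cases, and computes no exchange quantities. The ways of sharing two nodes between two routes form a square, and it suffices to follow a straight line to its boundary. The same argument excludes longer cycles of split deliveries. We also recover the NP-hardness of both models by a single reduction, with the network as input and numbers written in binary.

## 1. Introduction

Relief supplies often travel on roads where a vehicle can be stopped or destroyed. When the same plan is run over many periods, a planner can allow for such losses by loading more than the demand nodes need. Huang and Xu [1] formalized this setting as the VRPMD (see also the thesis [2]). Their first model minimizes travel cost, and their second maximizes expected fulfillment.

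Several vehicles may serve one node, so it is natural to ask how much splitting an optimal plan needs. The main structural theorem of [1], stated there as Property 2, answers this question. Whenever either model is feasible, it has an optimal solution in which any two nodes are both supplied by at most one route. The difficulty is that a unit of cargo has different expected values on different routes, so two vehicles cannot simply trade equal amounts.

In this paper, we prove the theorem without working out what the vehicles should trade. Two shared nodes give two degrees of freedom. We use one to keep the first vehicle's load constant, and we move along the other in a direction that does not increase the second vehicle's load. The proof is self-contained and assumes nothing about the costs.

Section 2 discusses earlier work. Section 3 states the models and treats their complexity. Section 4 contains the main proof, which is independent of the complexity result. Section 5 concludes.

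## 2. Literature Review

Dror and Trudeau [3,4] studied split deliveries without disruption. Under the triangle inequality, they showed that some optimal solution has no two routes with two common demand nodes, and more generally no cycle of split nodes. Their argument exchanges equal quantities between routes.

Ref. [1] adapts this exchange to disruption. Its proof has four cases, according to a comparison of success probabilities and to which delivery runs out first. Each case has its own substitution, and a further truncation step handles the second model.

The closest work outside routing is in scheduling and fair division. Once the routes and expected deliveries are fixed, loading the vehicles amounts to assigning divisible jobs to unrelated machines. Refs. [5,6] bound the splitting in that problem by counting the constraints at a vertex of a linear program. A vertex can still contain two nodes shared by two routes, as the example in Section 4 shows.

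Cycle cancellation removes such configurations; see [7], [8] (Lemma 2.5), [9] (Theorem 1), and [10] (Theorem 1). After a change of variables, these results imply both statements of Section 4, so we claim novelty for neither statement. The proofs in [9,10] keep all agents on a cycle indifferent except one, and then choose the direction that suits the last agent. They obtain the transfers as products of ratios around the cycle and then determine a step length.

We keep that choice of direction, and we borrow the square from economics, where it is known as the Edgeworth box. Our simplification is that the transfers need never be found. A level line of an affine function replaces the ratios, and the boundary of the square replaces the step length.

## 3. Models

We use the formulations of [1]. The network is complete, with depot $0$ and demand nodes $1,\dots,N$. Node $i$ has demand $d_i\ge 0$, and arc $(i,j)$ is crossed safely with probability $p_{ij}\in(0,1]$. There are $K\ge1$ vehicles of capacity $Q$.

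Let $\Omega$ be a finite set of routes that start and end at the depot. It may contain several copies of a route, which count as different routes. Route $r$ has cost $c_r$. If $r$ visits $i$, then $a_{ir}=1$, and $\phi_{ir}>0$ is the product of the arc probabilities up to the first arrival at $i$. Otherwise, $a_{ir}=\phi_{ir}=0$.

The variable $x_r$ selects route $r$, and $y_{ir}$ is the amount it carries for node $i$. We say that $r$ *delivers to* $i$ if $y_{ir}>0$. The *load* of $r$ and the *expected delivery* to $i$ are

$$L_r=\sum_{i=1}^N y_{ir},\qquad E_i=\sum_{r\in\Omega}\phi_{ir}y_{ir}.$$

Both models have the constraints

$$\sum_{r\in\Omega}x_r\le K,\qquad x_r\in\{0,1\}\quad\forall r, \tag{1}$$

$$L_r\le Q\quad\forall r, \tag{2}$$

$$0\le y_{ir}\le Q\,a_{ir}x_r\quad\forall i,r. \tag{3}$$

Given (2) and $y\ge0$, the upper bound in (3) says only that $y_{ir}=0$ unless $r$ is selected and visits $i$.

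**Cost minimization**

$$\text{(VRPMD–1)}\qquad \min\ \sum_{r\in\Omega}c_rx_r\quad\text{s.t. (1)–(3) and } E_i\ge d_i\ \ \forall i.$$

**Fulfillment maximization**

$$\text{(VRPMD–2)}\qquad \max\ \sum_{i=1}^N E_i\quad\text{s.t. (1)–(3) and } E_i\le d_i\ \ \forall i.$$

There are finitely many choices of $x$, and each leaves a compact set of $y$. Hence a feasible model has an optimal solution. Model (VRPMD–2) is always feasible.

### Complexity

Ref. [1] derives the hardness of the first model from split delivery routing, and that of the second from the Hamiltonian cycle problem. A variant of the latter reduction handles both.

Here the input is the network, with numbers in binary and no required relation between total supply and total demand. The set $\Omega$ is not listed. It contains every route without repeated visits, and it may also contain routes that revisit nodes or the depot.

**Theorem 1** (Theorems 1 and 2 of [1]). *With this input convention, (VRPMD–1) and (VRPMD–2) are NP-hard, even for $K=1$.*

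**Proof.** Deciding whether a graph $H$ on $\{1,\dots,N\}$ has a Hamiltonian path is NP-complete [11]. Put $p_{ij}=1/4$ between demand nodes that are not adjacent in $H$, and $p_{ij}=1/2$ on all other arcs. Take unit arc costs, unit demands, $K=1$, and $Q=2+4+\dots+2^N$, a number with $N+1$ bits.

The statements "(VRPMD–1) is feasible" and "(VRPMD–2) has value $N$" both mean that some route $r$ visits every node and satisfies $\sum_i 1/\phi_{ir}\le Q$. The $k$-th new demand node on a route is reached after at least $k$ arcs, so it contributes at least $2^k$ to this sum. Thus the inequality holds exactly when the first $N$ arcs all have probability $1/2$ and lead to $N$ different demand nodes. Such a route exists if and only if $H$ has a Hamiltonian path. □

## 4. Analytical Properties

We now prove the main result.

**Theorem 2** (Property 2 of [1]). *Whenever (VRPMD–1) or (VRPMD–2) is feasible, it has an optimal solution in which, for every pair of demand nodes, at most one route delivers to both.*

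**Proof.** Take an optimal solution with the fewest positive deliveries, and suppose that routes $r\ne s$ both deliver to nodes $i\ne j$. Let $b_i,b_j>0$ be the expected amounts that these two routes together bring to $i$ and $j$. Keeping all other variables fixed, give route $r$ the shares $\alpha$ and $\beta$ of these amounts, and give route $s$ the rest:

$$y_{ir}=\frac{\alpha b_i}{\phi_{ir}},\qquad y_{is}=\frac{(1-\alpha)b_i}{\phi_{is}},\qquad y_{jr}=\frac{\beta b_j}{\phi_{jr}},\qquad y_{js}=\frac{(1-\beta)b_j}{\phi_{js}}. \tag{4}$$

On the square $0\le\alpha,\beta\le1$, the expected deliveries are constant, the loads are affine, and our solution is an interior point. Draw a line through this point on which $L_r$ is constant. Follow it, in a direction in which $L_s$ does not increase, to the boundary of the square. There, one of the four deliveries is zero. No route selection or expected delivery has changed, no load has grown, and no new delivery has appeared. In either model, we have therefore reached an optimal solution with fewer positive deliveries, a contradiction. □

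Since every $x_r$ and $E_i$ is preserved, the proof also covers the variants in [1] with safety stocks or with a cost penalty in the fulfillment objective.

**Example.** Take two nodes $i,j$ of demand $3$, with $K=2$, $Q=8$, and every arc probability equal to $1/2$. Select $r=(0,i,j,0)$ and $s=(0,j,i,0)$, and let all four deliveries equal $4$. Both demands are met exactly, so this solution is optimal for (VRPMD–2). In the coordinates (4),

$$L_r=6\alpha+12\beta,\qquad L_s=18-12\alpha-6\beta.$$

The solution is $(\alpha,\beta)=(2/3,1/3)$, the only point with $L_r=L_s=8$. It is therefore a vertex of the feasible set for these routes, although both nodes are shared. Following the line $L_r=8$ leads to $(1,1/6)$, where $L_s=5$ and route $s$ no longer delivers to $i$.

The same argument works in higher dimensions and gives the analogue of Dror and Trudeau's result on longer cycles.

**Definition 1.** The *delivery graph* of a solution is the bipartite graph on the demand nodes and the selected routes in which $i$ is joined to $r$ when $y_{ir}>0$.

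**Property 1.** *In either model, every optimal solution with the fewest positive deliveries has an acyclic delivery graph. In particular, it has at most $N+K-1$ positive deliveries, and at most $K-1$ nodes are supplied by more than one route.*

**Proof.** Suppose that there is a cycle with $k$ nodes and $k$ routes. At each of its nodes, share the expected amount between the two neighboring routes on the cycle as in (4). This gives a cube $[0,1]^k$ with our solution in its interior. Fixing the loads of $k-1$ of the routes imposes only $k-1$ linear equations, so these loads are constant on some line through our point. Follow it to the boundary in a direction in which the last load does not increase. As in Theorem 2, we obtain an optimal solution with fewer positive deliveries, a contradiction.

A forest on at most $N+K$ vertices has at most $N+K-1$ edges. If $m\ge1$ nodes are supplied by more than one route, then they and the selected routes span a forest with at least $2m$ and at most $m+K-1$ edges. Hence $m\le K-1$. □

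## 5. Conclusions and Future Research Directions

The generalized Dror and Trudeau property follows from one fact: an affine function on a line segment is minimized at an endpoint. The values of the success probabilities play no role beyond being positive, and the two objectives need no separate treatment.

The argument does require divisible supplies, since the boundary point it reaches need not correspond to integer deliveries. One direction for further work is to bound the splitting needed when supplies come in indivisible units. Another is to test whether the acyclic structure can speed up exact algorithms for the VRPMD.
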